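# Sharp Asymptotic Linear Rates of ADMM for Isotropic TV Norm Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an explicit asymptotic linear rate for ADMM applied to isotropic total variation (TV) compressed sensing, valid for every step size and every initial guess. Gil Torres, Jacobs and Zhang obtained the rate $\cos\theta_1+2\tau/v_{\min}$ when $\tau$ is small and the limit is an interior fixed point. We remove both restrictions, and we remove the additive term on an explicit range of step sizes. For interior limits, a quadratic eigenvalue problem gives the exact worst-case rate, and examples attain our bound for every step size. Boundary limits can be strictly slower. Relaxed and regularized iterations are also covered.

## 1 Introduction

### 1.1 Isotropic TV Norm Compressed Sensing

Let $\Gamma=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$ be a periodic grid with $N$ sites, where $d\ge2$, and let $u_*\in\mathbb R^\Gamma$ be a nonconstant image. TV compressed sensing (TVCS) seeks to recover $u_*$ by solving

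$$\min_u\|\mathcal Ku\|_{1,2}\quad\text{subject to}\quad Au=Au_*,\qquad \|v\|_{1,2}=\sum_{j\in\Gamma}\|v_j\|.\tag{1}$$

Here $\mathcal K:\mathbb R^\Gamma\to(\mathbb R^d)^\Gamma$ is the forward difference gradient and $\|\cdot\|$ is the Euclidean norm. The operator $A$ is the unitary discrete Fourier transform restricted to a frequency set $\Omega\ni0$.

Let $v_*=\mathcal Ku_*$, $\mathcal S=\{j:(v_*)_j\ne0\}$ and $v_{\min}=\min_{j\in\mathcal S}\|(v_*)_j\|$. Define the subspaces

$$V=\mathcal K\,\mathrm{Kernel}(A),\qquad T=\{x: x_j=0\text{ for }j\notin\mathcal S\}.$$

The orthogonal projections onto $V$, $V^\perp$ and $T$ are $P$, $P^\perp$ and $P_T$. Problem (1) amounts to minimizing $f=\|\cdot\|_{1,2}$ over $v_*+V$.

### 1.2 ADMM and Its Douglas–Rachford Form

Let $\mathcal N(q)_j=q_j/\|q_j\|$, with $\mathcal N(q)_j=0$ if $q_j=0$. The shrinkage operator is $S_\tau(q)_j=(\|q_j\|-\tau)_+\mathcal N(q)_j$. With step size $1/\tau$, the alternating direction method of multipliers (ADMM) reads

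$$\begin{aligned}
u_{k+1}&=\operatorname*{argmin}_{Au=Au_*}\|\mathcal Ku-v_k+\tau\eta_k\|,\\
v_{k+1}&=S_\tau(\mathcal Ku_{k+1}+\tau\eta_k),\\
\eta_{k+1}&=\eta_k+(\mathcal Ku_{k+1}-v_{k+1})/\tau .
\end{aligned}$$

After the first step, $q_k=v_k+\tau\eta_k$ follows the Douglas–Rachford splitting (DRS)

$$q_{k+1}=H_\tau(q_k)=q_k-v_k+v_*+P(2v_k-q_k-v_*),\qquad v_k=S_\tau(q_k).\tag{2}$$

The *rate* of an orbit $q_k\to q_*$ is

$$R=\limsup_{k\to\infty}\|q_k-q_*\|^{1/k}.$$

When $S_\tau(q_*)=v_*$, nonexpansiveness gives $\|\mathcal K(u_{k+1}-u_*)\|\le\|q_k-q_*\|$. Since $\mathcal K$ is injective on $\mathrm{Kernel}(A)$, upper bounds on $R$ also apply to the images $u_k$.

### 1.3 The Main Result: A Sharp Local Linear Rate

We use the standard conditions of restricted injectivity and a strict dual certificate. See [7] for their relation to sharp minimizers.

**Assumption 1.1.** $V\cap T=\{0\}$, and there are $\delta\in(0,1]$ and $\eta^\circ\in\partial f(v_*)\cap V^\perp$ such that $\|\eta^\circ_j\|\le1-\delta$ for all $j\notin\mathcal S$.

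The random sampling hypothesis of [9] suffices for this, by the following vector-valued version of the recovery theorem in [4].

**Proposition 1.1.** *Let $\Omega$ contain a uniformly random set $\Omega_0$ of $m$ frequencies. Let $A_0$ be the componentwise Fourier transform restricted to $\Omega_0$. With probability at least $1-(7^d+2)Ne^{-m/(23|\mathcal S|)}$, Assumption 1.1 holds with $\delta=1/4$, and*

$$\|A_0x\|^2\ge0.7\,\tfrac mN\|x\|^2\qquad\text{for all }x\in T.\tag{3}$$

Under Assumption 1.1, the fixed points of (2) are $q_*=v_*+\tau\eta_*$ with $\eta_*\in\partial f(v_*)\cap V^\perp$ (Lemma 3.1).

**Definition 1.1.** For a fixed point $q_*$, let $J=\{j\notin\mathcal S:\|(\eta_*)_j\|=1\}$. As in [5, 9], $q_*$ is *interior* if $J=\emptyset$, and is a *boundary* fixed point otherwise. Its *critical cone* is

$$\mathcal C=\{x:\ x_j\in\mathbb R_+(\eta_*)_j\text{ for }j\in J,\quad x_j=0\text{ for }j\notin\mathcal S\cup J\}.$$

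Define $\theta_1,\varphi\in[0,\pi/2]$ by

$$\cos\theta_1=\max_{x\in T,\,\|x\|=1}\|Px\|,\qquad\cos\varphi=\max_{x\in\mathcal C,\,\|x\|=1}\|Px\|.$$

Thus $\theta_1$ is the first principal angle between $T$ and $V$. We have $\varphi\le\theta_1$, with equality at interior fixed points.

The curvature of $f$ is the block diagonal matrix $G$ with

$$G_j=\frac{I-\mathcal N(v_*)_j\mathcal N(v_*)_j^T}{\|(v_*)_j\|}\quad(j\in\mathcal S),\qquad G_j=0\quad(j\notin\mathcal S).$$

Set

$$L(\mu)=(1-\mu)^2P+\mu^2P^\perp-\tau\mu(1-\mu)G,\qquad L_T(\mu)=P_TL(\mu)|_T.$$

With the convention $\sup\emptyset=0$, define

$$\begin{aligned}
\rho&=\max\{|\mu|:\mu\in\mathbb C,\ \det L_T(\mu)=0\},\\
\rho_{\mathcal C}&=\sup\{\mu\in(0,1):\langle x,L(\mu)x\rangle\le0\text{ for some }0\ne x\in\mathcal C\}.
\end{aligned}$$

Finally, let

$$\psi(\theta,\kappa)=\begin{cases}\dfrac{\kappa}{1+\kappa},&\kappa<\sin2\theta,\\[2ex]
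\max\left\{\dfrac{\kappa}{1+\kappa},\ \dfrac{2\cos^2\theta+\kappa+\sqrt{\kappa^2-\sin^22\theta}}{2(1+\kappa)}\right\},&\kappa\ge\sin2\theta.\end{cases}$$

**Theorem 1.1.** *Suppose Assumption 1.1 holds. Let $\tau>0$ and $q_0$ be arbitrary, and put $\kappa=\tau/v_{\min}$. Then (2) converges to a fixed point $q_*$, and $\varphi$ has a positive lower bound independent of $\tau$ and $q_0$. Moreover:*

*(i) The rate satisfies*

$$R\le\max\{\rho,\rho_{\mathcal C}\}\le\max\{\cos\theta_1,\ \psi(\varphi,\kappa)\}\le1-\frac{\sin^2\varphi}{2+\kappa}.\tag{4}$$

*(ii) If $\psi(\varphi,\kappa)<\cos\theta_1$, then $\|q_k-q_*\|=O(\cos^k\theta_1)$. In this case $R<\cos\theta_1$, unless some unit vector $x\in T$ has $\|Px\|=\cos\theta_1$ and $Gx=0$.*

*(iii) If $q_*$ is interior, then $\rho_{\mathcal C}\le\rho$, and some orbit converges to $q_*$ with rate exactly $\rho$. If $|J|=1$ and $\rho_{\mathcal C}>\rho$, some orbit converges to $q_*$ with rate exactly $\rho_{\mathcal C}$.*

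*(iv) For a dense set of angles $\theta_1$, there are TVCS problems satisfying Assumption 1.1 with $\rho=\max\{\cos\theta_1,\psi(\theta_1,\kappa)\}$ for every $\tau>0$. For boundary limits, the bound $R\le\max\{\cos\theta_1,\psi(\theta_1,\kappa)\}$ can fail.*

For an interior limit, Lemma 2.1(d) shows that the condition in (ii) is equivalent to

$$\tau<v_{\min}\min\Big\{2\cos\theta_1,\ \frac{\cos\theta_1}{1-\cos\theta_1}\Big\}.\tag{5}$$

For an arbitrary limit, the same inequality with $\sin2\varphi$ in place of $2\cos\theta_1$ is sufficient.

The main theorem of Gil Torres, Jacobs and Zhang [9] assumes an interior limit and a small $\tau$. It gives

$$\|q_k-q_*\|\le r^{k-K}\|q_K-q_*\|\qquad(k\ge K)$$

for some $K$, with $r=\cos\theta_1+2\kappa$. Their proof establishes $V\cap T=\{0\}$, and an interior limit supplies $\eta^\circ$, so Assumption 1.1 holds in their setting. An estimate of this form holds for every $r>R$: choose $K$ maximizing $r^{-k}\|q_k-q_*\|$. Since $\psi(\theta_1,\kappa)\le\cos^2\theta_1+\kappa$, Theorem 1.1 strictly improves their factor for every $\tau$.

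It also gives a rate and a range of step sizes that require no angle computation.

**Corollary 1.1.** *In Proposition 1.1, let $m\ge23(s+1)|\mathcal S|\log N$. With probability at least $1-(7^d+2)N^{-s}$, we have $R<1$ for all $\tau$ and $q_0$, and*

$$R\le\sqrt{1-0.7\,m/N}$$

*in each of the following cases: $\tau\le v_{\min}$ and the limit is interior; or $\tau\le v_{\min}/(12\sqrt N)$ and $q_0$ is arbitrary.*

### 1.4 Related Work, Contributions and Outline

For two subspaces, the DRS rate is the cosine of the Friedrichs angle [2]. Demanet and Zhang [5] obtained $\cos\theta_1$ for basis pursuit at interior limits. They also treated $\ell^2$ regularization, where the curvature is a multiple of the identity and the iteration splits into $2\times2$ blocks. The square root expression in $\psi$ and the threshold $2\cos\theta_1$ already occur there, in the variable $1/(1+\kappa)$. Their analysis of boundary limits leaves out orbits that keep switching supports.

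Liang, Fadili and Peyré [13] bounded the rate at nondegenerate limits by the spectral radius of a linearization, and evaluated it for locally polyhedral functions. Linear convergence has also been derived from error bounds [1, 14], and near strictly complementary solutions of conic programs [6, 11]. Kang and Yang [12] study the local dynamics of ADMM at degenerate solutions of semidefinite programs. For quadratic programs with a positive definite reduced Hessian, a bound involving both curvature and an angle appears in [15].

Our first contribution is a sharp bound on the spectral radius when the curvature need not commute with $P_TPP_T$. We reduce to a quadratic eigenvalue problem and use the Rayleigh quotient argument familiar from damped vibrations [18]. Our second contribution is an explicit rate at all boundary limits in the presence of curvature, including switching orbits. For this we average the orbit with geometric weights, in the spirit of Pringsheim's theorem on power series with positive coefficients. We also obtain a rate for the regularized problem, which was left open in [9]. Proposition 1.1 and Lemma 3.1 are auxiliary results of a known type, proved here for completeness.

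Section 2 collects preliminaries. Section 3 proves the rate estimates and their extensions. Section 4 gives the examples for part (iv), and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and the Fourier Constraint

For $Z\subset\Gamma$, the field $x_Z$ equals $x$ on $Z$ and zero elsewhere. The letter $C$ denotes constants independent of the iteration indices. Write

$$\chi_\ell(j)=\exp\Big(2\pi i\sum_{a=1}^d\ell_aj_a/n_a\Big),\qquad\hat x(\ell)=N^{-1/2}\sum_j\overline{\chi_\ell(j)}\,x_j.$$

Each component of $\mathcal K$ is a Fourier multiplier, so $\hat x$ vanishes on $\Omega$ for every $x\in V$. Consequently,

$$\|A_0x\|\le\|P^\perp x\|\ \text{ for all }x,\qquad\operatorname{Re}(\chi_\ell a)\in V^\perp\ \text{ for }\ell\in\Omega,\ a\in\mathbb C^d.\tag{6}$$

### 2.2 A Family of Quadratics

For $0\le c<1$ and $g\ge0$, let

$$p_{c,g}(\mu)=c(1-\mu)^2+(1-c)\mu^2-g\mu(1-\mu)=(1+g)\mu^2-(2c+g)\mu+c.$$

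Its discriminant is $g^2-4c(1-c)$. For a real or complex unit vector $x$,

$$x^*L(\mu)x=p_{c,g}(\mu),\qquad c=\|Px\|^2,\quad g=\tau x^*Gx.\tag{7}$$

For $\lambda\in(0,2)$, let $r_\lambda(c,g)=\max\{|1-\lambda+\lambda\mu|:p_{c,g}(\mu)=0\}$.

**Lemma 2.1.** *Let $0<\theta\le\pi/2$ and $\kappa>0$.*

*(a) Real roots of $p_{c,g}$ lie in $[0,1)$. Nonreal roots have $\operatorname{Re}\mu\ge0$ and $|\mu|^2=c/(1+g)$. Also $r_\lambda(c,g)<1$.*

*(b) On a closed rectangle of pairs $(c,g)$, the function $r_\lambda$ is largest at a corner.*

*(c) $\psi(\theta,\kappa)$ is the largest $\mu\in[0,1]$ such that $p_{c,g}(\mu)\le0$ for some $(c,g)\in[0,\cos^2\theta]\times[0,\kappa]$. It is nonincreasing in $\theta$ and at most $1-\sin^2\theta/(2+\kappa)$.*

*(d) $\psi(\theta,\kappa)<\cos\theta$ if and only if $\kappa<\min\{2\cos\theta,\ \cos\theta/(1-\cos\theta)\}$.*

*Proof.* (a) The first expression for $p_{c,g}$ is positive for $\mu<0$ and for $\mu\ge1$. For nonreal roots, Vieta's formulas give the stated properties and

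$$|1-\lambda+\lambda\mu|^2=\frac{1-\lambda(2-\lambda)(1-c)+(1-\lambda)g}{1+g}<1.$$

(b) In the variable $z=1-\lambda+\lambda\mu$, the polynomial is $a_2z^2+a_1z+a_0$. Its coefficients are affine in $(c,g)$, and $a_2>0$. By the Schur–Cohn test, both roots lie in $|z|\le r$, where $r>0$, exactly when $a_0\le a_2r^2$ and $|a_1|r\le a_2r^2+a_0$. These conditions are convex in $(c,g)$.

(c) For $\mu\in[0,1]$, the value $p_{c,g}(\mu)$ is affine in $c$ and nonincreasing in $g$. The largest admissible $\mu$ is therefore the largest real root of $p_{0,\kappa}\,p_{\cos^2\theta,\kappa}$, which is $\psi(\theta,\kappa)$. Monotonicity follows. Next,

$$p_{c,g}(1-t)=(1+g)t^2-(2(1-c)+g)t+1-c.$$

For $t\ge0$, this can be nonpositive only if $t\ge(1-c)/(2+g)$.

(d) Let $r=\cos\theta$. Both conditions fail if $r=0$, so let $r>0$. The inequality $\kappa/(1+\kappa)<r$ means $\kappa<r/(1-r)$. The roots of $p_{r^2,\kappa}$ have product less than $r^2$. Hence none is real and at least $r$ exactly when $p_{r^2,\kappa}(r)=r(1-r)(2r-\kappa)$ is positive. ∎

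## 3 The Main Result on a Sharp Local Linear Rate

To cover the extensions at the same time, Sections 3.1–3.4 allow a relaxation parameter $\lambda\in(0,2)$ and a regularization parameter $\epsilon\ge0$. We take

$$f=\|\cdot\|_{1,2}+\tfrac\epsilon2\|\cdot\|^2$$

and impose Assumption 1.1 for this $f$. We replace $G$ by $G+\epsilon I$, also in the definitions of $L$, $\rho$ and $\rho_{\mathcal C}$. Thus $g\in[\tau\epsilon,\tau\epsilon+\kappa]$ in (7).

The proximal point is $v_k=S_\tau(q_k)/(1+\tau\epsilon)$, and $\eta_k=(q_k-v_k)/\tau$ belongs to $\partial f(v_k)$. The iteration is

$$q_{k+1}=q_k-\lambda\Delta_k,\qquad\Delta_k=P^\perp(v_k-v_*)+\tau P\eta_k.\tag{8}$$

For $\lambda=1$ and $\epsilon=0$ this is (2). Let $W=(V+T)^\perp$.

### 3.1 Characterization of the Fixed Points

**Lemma 3.1.** *Every orbit of (8) converges with $R<1$ to a point $q_*$ of*

$$\mathcal F=\{v_*+\tau\eta:\eta\in\partial f(v_*)\cap V^\perp\},$$

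*and $\|q_k-q_*\|$ is nonincreasing. The set $\mathcal F$ is the set of fixed points.*

*Proof.* Points of $\mathcal F$ are fixed by (8). Let $\bar q=v_*+\tau\bar\eta\in\mathcal F$. Drop the index $k$, and write $x=v-v_*$ and $y=\tau(\eta-\bar\eta)$. Then $q-\bar q=x+y$ and $\Delta=P^\perp x+Py$. Monotonicity of $\partial f$ gives

$$\langle q-\bar q,\Delta\rangle=\|\Delta\|^2+\langle x,y\rangle\ge\|\Delta\|^2.$$

Therefore

$$\|q_{k+1}-\bar q\|^2\le\|q_k-\bar q\|^2-\lambda(2-\lambda)\|\Delta_k\|^2.\tag{9}$$

In particular, all iterates are bounded.

We claim that $\operatorname{dist}(q,\mathcal F)\le C\|\Delta\|$ along the orbit. Since $\eta^\circ+\delta\mathcal N(x_{\mathcal S^c})\in\partial f(v_*)$, monotonicity gives

$$\delta\|x_{\mathcal S^c}\|_{1,2}\le\langle\eta-\eta^\circ,x\rangle=\langle P\eta,x\rangle+\langle\eta-\eta^\circ,P^\perp x\rangle\le C\|\Delta\|.$$

Because $V\cap T=\{0\}$, the expression $\|P^\perp x\|+\|x_{\mathcal S^c}\|_{1,2}$ is a norm. Hence $\|x\|\le C\|\Delta\|$.

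For $j\in\mathcal S$ we have $\|\eta_j-\eta_j^\circ\|\le(2/v_{\min}+\epsilon)\|x_j\|$. So both $P_T(\eta-\eta^\circ)$ and $P(\eta-\eta^\circ)$ are $O(\|\Delta\|)$. The common kernel of $P_T$ and $P$ is $W$. Thus $w=P_W(\eta-\eta^\circ)$ satisfies

$$t:=\|\eta-\eta^\circ-w\|+\epsilon\|x\|\le C\|\Delta\|.$$

Put $\tilde\eta=\eta^\circ+\frac{\delta}{\delta+t}w$. This vector lies in $V^\perp$ and agrees with $\eta^\circ$ on $\mathcal S$. Off $\mathcal S$, we have $\|\eta_j^\circ+w_j\|\le1+t$, so

$$\|\tilde\eta_j\|\le\frac{t(1-\delta)+\delta(1+t)}{\delta+t}=1.$$

Hence $v_*+\tau\tilde\eta\in\mathcal F$. Since $\|\eta-\tilde\eta\|\le t+t\|w\|/\delta\le C\|\Delta\|$, the claim follows.

By (9) and the claim, $\operatorname{dist}(q_k,\mathcal F)$ decays geometrically. By (9) again, so does $\|\Delta_k\|$. Summing the steps proves convergence with $R<1$ to a point of the closed set $\mathcal F$. Applying this to a constant orbit shows that every fixed point lies in $\mathcal F$. ∎

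For $x\in\mathcal C$, we also have

$$\delta\|x_{\mathcal S^c}\|_{1,2}\le\langle\eta_*-\eta^\circ,x\rangle\le(2-\delta)\sqrt N\,\|P^\perp x\|,\tag{10}$$

because $\eta_*-\eta^\circ$ lies in $V^\perp$ and vanishes on $\mathcal S$. The norm used above now gives $\|x\|\le C\|P^\perp x\|$ on $\mathcal C$, uniformly in $\eta_*$. Thus $\varphi$ has a positive lower bound independent of $\tau$ and $q_0$.

### 3.2 The Proximal Operator

Fix $q_*\in\mathcal F$. Let $D=(I+\tau G)^{-1}P_T$, which is symmetric. Define $X(e)=De+\nu(e)$, where

$$\nu(e)_j=\frac{\langle(\eta_*)_j,e_j\rangle_+}{1+\tau\epsilon}\,(\eta_*)_j\quad(j\in J),\qquad\nu(e)_j=0\quad(j\notin J).$$

**Lemma 3.2.** *We have $S_\tau(q_*+e)/(1+\tau\epsilon)=v_*+X(e)+O(\|e\|^2)$. Moreover,*

$$X(e)\in\mathcal C,\qquad\langle x,\ e-(I+\tau G)X(e)\rangle\le0\quad\text{for all }x\in\mathcal C.\tag{11}$$

*Proof.* For $j\in\mathcal S$, the proximal map is locally the inverse of the smooth map $v\mapsto(1+\tau\epsilon)v+\tau v/\|v\|$. The derivative of that map at $(v_*)_j$ is $I+\tau G_j$. For $j\notin\mathcal S\cup J$, the proximal map vanishes near $(q_*)_j$. For $j\in J$, the expansion follows from

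$$\|(q_*+e)_j\|-\tau=\langle(\eta_*)_j,e_j\rangle+O(\|e\|^2),\qquad\mathcal N(q_*+e)_j=(\eta_*)_j+O(\|e\|).$$

Clearly $X(e)\in\mathcal C$. The field $e-(I+\tau G)X(e)$ vanishes on $\mathcal S$. At $j\in J$, its component along $(\eta_*)_j$ is $\min\{\langle(\eta_*)_j,e_j\rangle,0\}$. This proves (11). ∎

Put $e_k=q_k-q_*$ and $U=P^\perp-P$, so that $U^2=I$. Since $P\eta_*=0$, equation (8) becomes

$$e_{k+1}=e_k-\lambda\big(Pe_k+UX(e_k)\big)+\xi_k,\qquad\|\xi_k\|\le C\|e_k\|^2.\tag{12}$$

### 3.3 Characterization of the Linear Part of the DRS Operator

Let $M=I-P-UD$ and $M_\lambda=(1-\lambda)I+\lambda M$. Then

$$e_{k+1}=M_\lambda e_k+\zeta_k,\qquad\zeta_k=-\lambda U\nu(e_k)+\xi_k.\tag{13}$$

Both $P$ and $D$ vanish on $W$ and have range in $W^\perp$. Hence $M_\lambda$ is the identity on $W$ and preserves $W^\perp$. Let $\rho_\lambda$ be its spectral radius on $W^\perp$.

For $\mu\ne0,1$, the matrix $B_\mu=\mu P+(1-\mu)P^\perp$ is invertible, and

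$$L(\mu)=\mu(1-\mu)\big(B_\mu^{-1}-I-\tau G\big).\tag{14}$$

**Lemma 3.3.** *The nonzero eigenvalues of $M|_{W^\perp}$ are exactly the nonzero roots of $\det L_T$. The corresponding eigenvectors are $B_\mu^{-1}x$, where $x$ is a nonzero null vector of $L_T(\mu)$. In particular, $\rho_1=\rho$.*

*Proof.* The equation $Me=\mu e$ is equivalent to $De=B_\mu e$.

Suppose $\mu=1$. Then $De=Pe\in T\cap V=\{0\}$, so $e\in W$. Also $L_T(1)=P_TP^\perp|_T$ is positive definite. Thus $1$ belongs to neither set.

Suppose $\mu\ne0,1$, and put $x=B_\mu e$. The equation $De=x$ says that $x$ lies in the complexification of $T$ and that $P_T(B_\mu^{-1}-I-\tau G)x=0$. By (14), this is $L_T(\mu)x=0$. The resulting eigenvector is orthogonal to $W$ because $\mu\ne1$. ∎

### 3.4 Boundary Fixed Points

At a boundary fixed point, $\nu(e_k)$ is of first order, so $\zeta_k$ need not be small relative to $e_k$. We control its weighted sum instead. The useful feature of (11) is that it is preserved under nonnegative linear combinations.

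**Lemma 3.4.** *Let $r\in(0,1)$ satisfy $r\ge R$ and $r>1-\lambda+\lambda\rho_{\mathcal C}$. There is $C$ such that, for every $K$,*

$$\sum_{k\ge K}r^{K-k}\|\zeta_k\|\le C\Big(\|e_K\|+\sum_{k\ge K}r^{K-k}\|e_k\|^2\Big)<\infty.\tag{15}$$

*Proof.* The right side is finite because $R^2<r$. Take $t\in(r,(1+r)/2]$ and define $\mu$ by $t=1-\lambda+\lambda\mu$. These values of $\mu$ lie in a compact subset of $(\rho_{\mathcal C},1)$. By compactness, there is $c_0>0$, independent of $t$, such that

$$\langle x,(B_\mu^{-1}-I-\tau G)x\rangle\ge c_0\|x\|^2\qquad(x\in\mathcal C).\tag{16}$$

Let $\bar e,\bar x,\bar\nu,\bar\xi$ be the sums over $k\ge K$ of $e_k,X(e_k),\nu(e_k),\xi_k$, with weights $t^{K-k}$. They converge absolutely because $t>R$. Summing (12) gives

$$t(\bar e-e_K)=\bar e-\lambda(P\bar e+U\bar x)+\bar\xi.$$

Using $1-t=\lambda(1-\mu)$ and $U((1-\mu)I-P)=B_\mu$, we obtain

$$\bar e=B_\mu^{-1}\bar x-h,\qquad h=\lambda^{-1}B_\mu^{-1}U(te_K+\bar\xi).$$

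By (11), $\bar x\in\mathcal C$ and $\langle\bar x,\bar e-(I+\tau G)\bar x\rangle\le0$. Together with (16), this yields

$$c_0\|\bar x\|\le\|h\|\le C(\|e_K\|+\|\bar\xi\|).$$

For each $j\in J$, all the vectors $\nu(e_k)_j$ lie on one ray, so their sum has no cancellation. Therefore

$$\sum_{k\ge K}t^{K-k}\|\nu(e_k)\|\le\|\bar\nu\|_{1,2}\le\sqrt N\,\|\bar x\|.$$

By (12) and (13), this proves (15) with $t$ in place of $r$, with a constant independent of $t$ and $K$. Let $t\downarrow r$ and apply monotone convergence. ∎

**Proposition 3.1.** *Every orbit of (8) satisfies $R\le\max\{\rho_\lambda,\ 1-\lambda+\lambda\rho_{\mathcal C}\}$.*

*Proof.* Solve (13) forward on $W^\perp$ and, using $e_k\to0$, backward on $W$. For $k\ge K$,

$$e_k=M_\lambda^{k-K}P_{W^\perp}e_K+\sum_{i=K}^{k-1}M_\lambda^{k-1-i}P_{W^\perp}\zeta_i-\sum_{i\ge k}P_W\zeta_i.\tag{17}$$

Suppose the assertion fails. Then $\rho_\lambda<R<1$, so the series $\sum_nR^{-n}\|M_\lambda^nP_{W^\perp}\|$ and $\sum_nR^n$ converge. Take norms in (17), sum with weights $R^{K-k}$, and apply Lemma 3.4 with $r=R$. This gives

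$$Z_K:=\sum_{k\ge K}R^{K-k}\|e_k\|\le C\Big(\|e_K\|+\sum_{k\ge K}R^{K-k}\|e_k\|^2\Big)<\infty.$$

Since $\|e_k\|$ is nonincreasing, the last sum is at most $\|e_K\|Z_K$. Hence $Z_K\le2C\|e_K\|$ for all large $K$.

The tails $t_K=\sum_{k\ge K}R^{-k}\|e_k\|$ therefore satisfy $t_K\le2C(t_K-t_{K+1})$, so they decay geometrically. Since $\|e_K\|\le R^Kt_K$, this contradicts the definition of $R$. ∎

### 3.5 The Proof of the Main Theorem

In this subsection $\lambda=1$ and $\epsilon=0$. Convergence and the uniform lower bound on $\varphi$ were proved in Section 3.1. Part (iv) is proved in Section 4.

*Proof of (i).* The first inequality follows from Proposition 3.1 and Lemma 3.3.

Let $L_T(\mu)x=0$ with $\|x\|=1$. By (7), $p_{c,g}(\mu)=0$ for some $c\le\cos^2\theta_1$ and $g\le\kappa$. If $\mu$ is nonreal, then

$$|\mu|^2=\frac{c}{1+g}\le\cos^2\theta_1.\tag{18}$$

If $\mu$ is real, Lemma 2.1(a,c) gives $0\le\mu\le\psi(\theta_1,\kappa)\le\psi(\varphi,\kappa)$. Applying (7) to unit vectors of $\mathcal C$ likewise gives $\rho_{\mathcal C}\le\psi(\varphi,\kappa)$. This proves the second inequality.

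The third follows from Lemma 2.1(c) and $\cos\theta_1\le\cos\varphi\le1-\frac12\sin^2\varphi$. ∎

*Proof of (ii).* Put $r=\cos\theta_1\in(0,1)$, and define

$$T_0=\{x\in T:Gx=0,\ P_TPx=r^2x\},\qquad E_0=T_0+PT_0.$$

For $x\in T_0$, we have $Dx=x$ and $DPx=r^2x$. Thus $E_0$ is invariant under the symmetric matrices $P$ and $D$. So is its orthogonal complement $E_1$ in $W^\perp$.

For $x\in T_0$, direct calculation gives $Mx=Px$ and $M^2x=2r^2Px-r^2x$. Hence $M^2-2r^2M+r^2I=0$ on $E_0$. This polynomial has two distinct roots of modulus $r$, so $\|M^n|_{E_0}\|=O(r^n)$.

Now consider an eigenvalue $\mu$ of $M|_{W^\perp}$ with $|\mu|\ge r$. It is nonreal, because $\psi(\varphi,\kappa)<r$. Then (18) forces $c=r^2$ and $g=0$. Every null vector $x$ of $L_T(\mu)$ thus lies in the complexification of $T_0$, and $B_\mu^{-1}x$ lies in that of $E_0$. So the spectral radius of $M|_{E_1}$ is less than $r$.

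It follows that $\|M^nP_{W^\perp}\|=O(r^n)$. By (i), Lemma 3.4 applies and gives $\sum_kr^{-k}\|\zeta_k\|<\infty$. Equation (17) now yields $\|e_k\|=O(r^k)$. If $T_0=\{0\}$, then $\rho<r$, and (i) gives $R<r$. ∎

*Proof of (iii).* When $|J|\le1$, the set $T'=\mathcal C\cup(-\mathcal C)$ is a subspace. Suppose $\rho_{\mathcal C}>0$. By continuity and compactness, the compression of $L(\rho_{\mathcal C})$ to $T'$ is positive semidefinite and singular. If $J=\emptyset$, then $T'=T$, and so $\rho_{\mathcal C}\le\rho$.

At an interior fixed point, $H_\tau$ is smooth with derivative $M$. If $\rho=0$, the constant orbit has the required rate. Otherwise, take an eigenpair $(\mu,e)$ with $|\mu|=\rho$, choosing $e$ real if $\mu$ is real. The norm of $\operatorname{Re}(\mu^ke)$ lies between two positive multiples of $\rho^k$. Lemma B.1 gives an orbit of rate $\rho$.

Next let $J=\{j\}$ and $\mu=\rho_{\mathcal C}>\rho$. Take a nonzero $x\in T'$ with $P_{T'}L(\mu)x=0$. Since $\mu>\rho$, we have $x\notin T$. Choose its sign so that $\langle x_j,(\eta_*)_j\rangle>0$.

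In (2), replace the $j$th block of $S_\tau$ by $q_j-\tau q_j/\|q_j\|$. The modified map fixes $q_*$ and is smooth nearby. Its derivative is $M$ with $T'$ in place of $T$. By (14), $e=B_\mu^{-1}x$ satisfies $(I+\tau G)^{-1}P_{T'}e=x$. So $e$ is an eigenvector with eigenvalue $\mu$, and

$$\langle e_j,(\eta_*)_j\rangle=\langle x_j,(\eta_*)_j\rangle>0.$$

Lemma B.1 gives an orbit $q_k=q_*+\mu^ke+o(\mu^k)$ of the modified map. It has $\|(q_k)_j\|>\tau$ for all large $k$, so its tail is an orbit of (2). ∎

*Proof of Corollary 1.1.* Work on the event of Proposition 1.1, where Theorem 1.1 gives $R<1$. Let $r=\sqrt{1-0.7m/N}$, so $r>1/2$. By (3) and (6), $\cos\theta_1\le r$.

If $\kappa\le1$, Lemma 2.1(c,d) gives $\psi(\theta_1,\kappa)\le\psi(\arccos r,\kappa)<r$. This settles the interior case.

For an arbitrary limit and $x\in\mathcal C$, (10) gives $\|x_{\mathcal S^c}\|_{1,2}\le7\sqrt N\|P^\perp x\|$. Therefore

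$$\sqrt{0.7m/N}\,\|x_{\mathcal S}\|\le\|A_0x\|+\sqrt{m/N}\,\|x_{\mathcal S^c}\|_{1,2}\le8\sqrt m\,\|P^\perp x\|.$$

Since $64/0.7+49<144$, we obtain $\varphi\ge\varphi_0:=\arcsin(1/(12\sqrt N))$. If $\kappa\le\sin\varphi_0$, then $\kappa<\sin2\varphi_0$. Hence $\psi(\varphi,\kappa)\le\psi(\varphi_0,\kappa)=\kappa/(1+\kappa)<r$. ∎

**Remark 3.1.** A restricted isometry enlarges the second range of step sizes. Suppose $64|\mathcal S|\le p\le m$, and

$$\tfrac34\|x\|\le\sqrt{N/m}\,\|A_0x\|\le\tfrac54\|x\|$$

for fields supported on at most $p$ sites. With high probability, these isometry bounds hold for $p$ of order $m/\log^4N$ [16].

Take a unit vector $x\in\mathcal C$, and put $y=\sqrt{N/p}\,\|P^\perp x\|$. From $\langle\eta_*,x\rangle\le\sqrt N\|P^\perp x\|$ we get $\|x\|_{1,2}\le2\sqrt{|\mathcal S|}+\sqrt N\|P^\perp x\|$. Split $x$ into pieces $x^{(0)},x^{(1)},\dots$ of $p$ sites each, in order of decreasing magnitude. Then

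$$\beta:=\sum_{i\ge1}\|x^{(i)}\|\le\frac{\|x\|_{1,2}}{\sqrt p}\le\frac14+y,\qquad y\ge\frac34(1-\beta)-\frac54\beta\ge\frac14-2y.$$

Thus $\sin\varphi\ge\frac1{12}\sqrt{p/N}$. The rate in Corollary 1.1 then holds for every $q_0$ whenever $\tau\le\frac1{12}v_{\min}\sqrt{p/N}$.

### 3.6 Extensions to Relaxation and Regularization

If Assumption 1.1 holds for $\epsilon=0$, it holds for all small $\epsilon>0$, with a smaller $\delta$. Indeed, $V\cap T=\{0\}$ makes $P_T:V^\perp\to T$ surjective. We may therefore add $\epsilon z$ to $\eta^\circ$, where $z\in V^\perp$ and $P_Tz=v_*$.

**Theorem 3.1.** *Let $\lambda\in(0,2)$ and $\epsilon\ge0$, and let Assumption 1.1 hold for the regularized $f$. For every $\tau>0$ and $q_0$, iteration (8) satisfies*

$$R\le\max\Big\{\max_{\substack{c\in\{0,\cos^2\theta_1\}\\ g\in\{\tau\epsilon,\,\tau\epsilon+\kappa\}}}r_\lambda(c,g),\ \ 1-\lambda+\lambda\psi(\varphi,\kappa+\tau\epsilon)\Big\}<1.$$

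*For an interior limit, the second entry can be omitted.*

*Proof.* By Lemma 3.3 and (7), every eigenvalue of $M|_{W^\perp}$ is a root of some $p_{c,g}$ with

$$(c,g)\in[0,\cos^2\theta_1]\times[\tau\epsilon,\tau\epsilon+\kappa].$$

This includes a possible zero eigenvalue, by taking $c=0$. Lemma 2.1(b) bounds $\rho_\lambda$ by the first entry. Lemma 2.1(c) gives $\rho_{\mathcal C}\le\psi(\varphi,\kappa+\tau\epsilon)$. Proposition 3.1 proves the bound, which is less than one by Lemma 2.1(a,c).

At an interior limit, $\rho_{\mathcal C}$ is zero or an eigenvalue of $M|_{W^\perp}$, as in the proof of (iii). All these eigenvalues have nonnegative real part. In either case $1-\lambda+\lambda\rho_{\mathcal C}\le\rho_\lambda$. ∎

For example, let $\lambda=1$ and $\theta_1\le\pi/4$, and choose $\tau$ so that $\tau\epsilon+\kappa=\sin2\theta_1$. Evaluating the four corners gives, for an interior limit,

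$$R\le\cos\theta_1\Big(1+\frac{\epsilon v_{\min}}{1+\epsilon v_{\min}}\sin2\theta_1\Big)^{-1/2}.$$

For fixed $\epsilon v_{\min}>0$, the gap $1-R$ is thus at least of order $\theta_1$, whereas $1-\cos\theta_1$ is of order $\theta_1^2$. An acceleration by regularization was observed numerically in [9].

## 4 Exactly Solvable Tests

We prove Theorem 1.1(iv), with $\lambda=1$ and $\epsilon=0$.

### 4.1 Sharpness for Every Step Size

Let $n\ge3$ be odd and $\Gamma=\mathbb Z_{2n}^d$. Let $u_*$ be a $\{0,1\}$-valued image depending only on the first coordinate $j_1$, with period $n$ and $2p$ jumps per period. Here $1\le p\le(n-1)/2$. Then $v_{\min}=1$ and

$$c:=|\mathcal S|/N=2p/n.$$

These values of $c$ are dense in $(0,1)$.

Observe all frequencies except $(n,0,\dots,0)$ and $(0,n,0,\dots,0)$. Then $V$ is spanned by the orthogonal fields

$$a_j=(-1)^{j_1}(1,0,\dots,0),\qquad b_j=(-1)^{j_2}(0,1,0,\dots,0).$$

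A nonzero element of $V$ vanishes nowhere, so $V\cap T=\{0\}$. Clearly $v_*\perp b$. Translation by $n$ in the first coordinate preserves $v_*$ and reverses $a$, so $v_*\perp a$. Thus Assumption 1.1 holds with $\eta^\circ=v_*$, and $(1+\tau)v_*$ is an interior fixed point.

On $T$, we have

$$P_TP=\frac{a_{\mathcal S}a_{\mathcal S}^T+b_{\mathcal S}b_{\mathcal S}^T}{N},\qquad G_j=\operatorname{diag}(0,1,\dots,1).$$

These operators commute. Hence $\cos^2\theta_1=c$ and

$$\det L_T=p_{c,0}\;p_{c,\tau}\;p_{0,0}^{\,|\mathcal S|-1}\;p_{0,\tau}^{\,(d-1)|\mathcal S|-1}.$$

It follows that $\rho=\max\{\cos\theta_1,\psi(\theta_1,\tau)\}$ for every $\tau>0$. By (iii), this rate is attained.

For instance, take $n=5$ and $p=2$. The worst-case interior rate is $\sqrt{0.8}\approx0.894$ for all $\tau\le2\sqrt{0.8}\approx1.79$. The bound in [9] already exceeds one at $\tau=0.053$.

### 4.2 A Slower Boundary Limit

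In the same family, let $c>1/4$ and $\tau\ge2\sqrt c$. Then

$$p_{c,\tau}(\sqrt c)\le0,\qquad p_{c,\tau}\Big(\frac\tau{1+\tau}\Big)=c\,\frac{1-\tau}{1+\tau}<0.$$

So $\rho$ is the larger root of $p_{c,\tau}$, and $\rho>1/2$. Choose $j\notin\mathcal S$ and set

$$\eta_*=v_*+b_{\{j\}}-\frac{b_{\mathcal S^c\setminus\{j\}}}{|\mathcal S^c|-1}.$$

This field is orthogonal to $a$ and $b$. Since $|\mathcal S^c|>2$, it defines a fixed point with $J=\{j\}$. Using $Pb_{\mathcal S}=cb$, we find

$$\langle b_{\mathcal S},L(\rho)b_{\mathcal S}\rangle=0,\qquad\langle b_{\{j\}},L(\rho)b_{\mathcal S}\rangle=(1-2\rho)c<0.$$

For small $t>0$, the vector $x=b_{\mathcal S}+tb_{\{j\}}\in\mathcal C$ therefore has $\langle x,L(\rho)x\rangle<0$. By continuity, $\rho_{\mathcal C}>\rho$.

Part (iii) gives an orbit with rate strictly greater than $\max\{\cos\theta_1,\psi(\theta_1,\kappa)\}$. Along it, $(v_k)_j\ne0$ for all large $k$, so the support is never identified. This completes the proof of Theorem 1.1. ∎

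## 5 Concluding Remarks

The curvature of the isotropic TV norm acts as damping in the local ADMM dynamics. By (18), oscillating modes are never slower than $\cos\theta_1$. At interior limits, a slower rate can arise only from a real root, and (5) identifies the step sizes that exclude this. At boundary limits, the same quadratic form must be tested on the critical cone.

Our estimates are asymptotic and do not bound the length of the transient phase. The examples show sharpness among problems satisfying Assumption 1.1, and typical random masks may give faster rates. We have not determined whether $\max\{\rho,\rho_{\mathcal C}\}$ is attained at every boundary fixed point.

## Appendix A. Proof of Proposition 1.1

We use the golfing scheme of Gross [10] and Candès and Plan [3], with one frequency per step as in the randomized Kaczmarz method [17]. Two published inequalities are needed.

* **Matrix Chernoff** [19, Theorem 2.2]. Sample $m$ matrices without replacement from a finite family of positive semidefinite $\sigma\times\sigma$ matrices with mean $I$ and norms at most $B$. For $0\le t<1$, their sum has an eigenvalue at most $(1-t)m$ with probability at most $\sigma e^{-t^2m/(2B)}$.
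* **Freedman** [8]. Let a martingale start at zero, with increments bounded in absolute value by $h$ and total conditional variance at most $v$. Its final value exceeds $t>0$ with probability at most $\exp(-t^2/(2v+2ht/3))$.

Put $\sigma=|\mathcal S|$ and $\Lambda=m/\sigma$. We may assume $\Lambda\ge23\log N$, since otherwise the claim is vacuous. As $N\ge2$ and $N\ge\Lambda$, this implies $N\ge16$.

**Injectivity.** Apply the Chernoff bound to the matrices $(\operatorname{Re}\chi_\ell(i-j))_{i,j\in\mathcal S}$, with $B=\sigma$ and $t=0.3$. It gives (3) except with probability $\sigma e^{-0.045\Lambda}$. By (6), $\sin^2\theta_1\ge0.7m/N$, so $V\cap T=\{0\}$.

**An approximate certificate.** Realize $\Omega_0$ as the first $m$ distinct values of independent uniform frequencies $\ell_1,\ell_2,\dots$. Then $\ell_1,\dots,\ell_m\in\Omega_0$. Let $h=2/\Lambda$ and $y^0=0$. Define recursively

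$$w^t=\mathcal N(v_*)-y^t_{\mathcal S},\qquad z_t=\frac{\|w^t\|}{\sqrt\sigma},\qquad\beta_t=\frac h{z_{t-1}+h},$$

$$a_t=\sum_{j\in\mathcal S}\overline{\chi_{\ell_t}(j)}\,w_j^{t-1},\qquad y^t=y^{t-1}+\frac{\beta_t}\sigma\chi_{\ell_t}a_t.$$

By (6), $\operatorname{Re}y^m\in V^\perp$. Put $Y_t=\|a_t\|^2/(\sigma\|w^{t-1}\|^2)$. Cauchy–Schwarz gives $0\le Y_t\le1$. By orthogonality of characters, its conditional mean given the past is $1/\sigma$. Expanding $\|w^t\|^2$ gives

$$z_t^2=z_{t-1}^2\big(1-\beta_t(2-\beta_t)Y_t\big),\qquad z_0=1.$$

In particular, $0<z_t\le z_{t-1}\big(1-\beta_t(2-\beta_t)Y_t/2\big)$.

The function $\Phi(z)=z/h+2\log z$ is increasing and concave. With $\beta=h/(z+h)$,

$$\tfrac12\Phi'(z)\,z\beta(2-\beta)=\frac{(z+2h)(2z+h)}{2(z+h)^2}\ge1.$$

Thus $\Phi(z_t)\le\Phi(z_{t-1})-Y_t$, and $2\log z_m\le\Lambda/2-\sum_tY_t$.

The conditional mean of $e^{-0.3Y_t}$ is at most $e^{-0.255/\sigma}$. By Markov's inequality, $\sum_tY_t\ge0.7\Lambda$ except with probability $e^{-0.045\Lambda}$. On this event, $z_m\le e^{-\Lambda/10}$.

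**The bound off the support.** Fix $j\notin\mathcal S$ and a unit vector $e\in\mathbb R^d$. By orthogonality of characters, $\langle e,\operatorname{Re}y_j^t\rangle$ is a martingale. Its increments are bounded in absolute value by

$$\beta_tz_{t-1}\sqrt{Y_t}\le h\sqrt{Y_t}.$$

Its total conditional variance is therefore at most $mh^2/\sigma=4/\Lambda$. By Freedman's inequality, its final value exceeds $2/3$ with probability at most $e^{-\Lambda/20}$.

Take a union bound over $j$ and over a $1/3$-net of the unit sphere with at most $7^d$ points. Except with probability $7^dNe^{-\Lambda/20}$,

$$\|\operatorname{Re}y_j^m\|\le\tfrac23\cdot\tfrac{18}{17}=\tfrac{12}{17}\qquad(j\notin\mathcal S).$$

**Correction.** Let $\zeta=P^\perp(P_TP^\perp|_T)^{-1}\operatorname{Re}w^m$. Then $\zeta\in V^\perp$, $\zeta_{\mathcal S}=\operatorname{Re}w^m$, and

$$\|\zeta\|\le\frac{\|w^m\|}{\sin\theta_1}\le\sqrt{\frac N{0.7\Lambda}}\;e^{-\Lambda/10}\le N^{-1.8}<0.01.$$

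Hence $\eta^\circ=\operatorname{Re}y^m+\zeta$ satisfies Assumption 1.1 with $\delta=1/4$. The three failure probabilities sum to at most $(7^d+2)Ne^{-\Lambda/23}$. ∎

## Appendix B. Orbits with a Prescribed Rate

The following is a standard application of the Lyapunov–Perron method.

**Lemma B.1.** *Let $F$ be $C^2$ near $0\in\mathbb R^n$, with $F(0)=0$ and $F'(0)=M$. Suppose $a_{k+1}=Ma_k$ and $\|a_k\|=O(r^k)$, where $0<r<1$. Then $F$ has an orbit $(e_k)_{k\ge K}$ with $e_k=a_k+o(r^k)$.*

*Proof.* Choose $t\in(r^2,r)$ that is not the modulus of an eigenvalue of $M$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues inside and outside the circle of radius $t$. On sequences with norm $\sup_{k\ge K}t^{-k}\|z_k\|$, define

$$(\mathcal Lz)_k=\sum_{K\le i<k}M^{k-1-i}\Pi_-z_i-\sum_{i\ge k}M^{k-1-i}\Pi_+z_i.$$

Negative powers are taken on the range of $\Pi_+$. The operator $\mathcal L$ is bounded uniformly in $K$, and $(\mathcal Lz)_{k+1}=M(\mathcal Lz)_k+z_k$.

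On the unit ball, consider the map

$$b\mapsto\mathcal L\big((F-M)(a_k+b_k)\big)_{k\ge K}.$$

Its values have norm $O((r^2/t)^K)$, and its Lipschitz constant is $O(r^K)$. For large $K$ it is a contraction of the ball. Its fixed point gives the orbit $e_k=a_k+b_k$, with $\|b_k\|\le t^k$. ∎
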